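# On Loopy Graphs the Generalized Forward-Backward Algorithm Always Makes Some Square Negative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized forward-backward algorithm computes mixed moments of additive features on chains and trees. On a graph with cycles, the same recursion can be solved at a fixed point of belief propagation, which gives approximate moments of every order. We ask whether these numbers are the moments of any probability distribution, however inaccurate. Up to order two they are known to be, at local minima of the Bethe free energy. We prove that the full sequence never is. For every graph with a cycle, all positive potentials and every regular fixed point, some square receives a negative expectation. The same holds for fractional and tree-reweighted belief propagation. We also exhibit failures at order four, and show that the approximate moments of almost every feature grow factorially.

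## 1 Introduction

Learning with structured outputs requires summations over all labelings $\boldsymbol y$ of a graph. For chains, Azuma and Matsumoto [1] gave an efficient algorithm for

$$\sum_{\boldsymbol y}\Phi(\boldsymbol y)\,F_1(\boldsymbol y)^{n_1}\cdots F_K(\boldsymbol y)^{n_K}, \tag{1}$$

where $\Phi$ is a product, and each $F_k$ a sum, of functions of labels and adjacent label pairs (see also [2,3]). They noted that the algorithm extends to trees, and left loopy graphs open.

There is a natural candidate for loopy graphs. Their recursion is the ordinary one with numbers replaced by power series, and the same replacement can be made in belief propagation (BP) [4]. By linearity, the resulting algorithm assigns a value to

$$\sum_{\boldsymbol y}\Phi(\boldsymbol y)\,p\bigl(F_1(\boldsymbol y),\ldots,F_K(\boldsymbol y)\bigr)^2 \tag{2}$$

for every real polynomial $p$. We cannot expect this value to be correct. *When is it at least always non-negative?*

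This asks only that the normalized outputs be the moments of some real random variables. The variables need not come from labelings, or even be bounded. So the familiar examples of beliefs that are not marginals of a distribution on labelings [4] do not settle the question. The closest earlier result is positive: Welling and Teh [5] showed that the covariance estimates are positive semidefinite at local minima of the Bethe free energy.

We will show that non-negativity holds only on forests, where the algorithm is exact. Weak interactions, large girth and a convex free energy do not restore it.

Sect.2 defines the algorithm and proves this theorem. Sect.3 gives sharper results for methods from past studies. Sect.4 discusses what remains open, and Sect.5 concludes.

## 2 The Generalized Algorithm on Loopy Graphs

Let $G=(V,E)$ be a finite simple undirected graph. Each node $i$ has a finite set $\mathcal Y_i$ of at least two labels. A *feature* $f$ consists of real tables $f_i(y_i)$ and $f_e(y_i,y_j)$, one for each node $i$ and edge $e=ij$. Their sum at a labeling is $F(\boldsymbol y)$. Features form a Euclidean space $\mathcal F$. A model with positive potentials is given by $\theta\in\mathcal F$, through $\log\Phi=\sum_i\theta_i+\sum_e\theta_e$.

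### 2.1 Formulation

Fix weights $c_e>0$. Ordinary BP has $c\equiv1$. Other choices give fractional BP [6], which includes tree-reweighted BP [7]. Logarithmic messages are functions $\mu_{ei}$ on $\mathcal Y_i$ ($i\in e$), taken modulo constants. They determine probability tables, called beliefs, and an update $\mathcal U$:

$$b_i\propto\exp\Bigl(\theta_i+\sum_{e\ni i}c_e\mu_{ei}\Bigr),\qquad b_e\propto b_ib_j\exp(\theta_e/c_e-\mu_{ei}-\mu_{ej}), \tag{3}$$

$$\mathcal U(\mu)_{ei}(y_i):=\log\sum_{y_j}b_j(y_j)\exp\bigl(\theta_e(y_i,y_j)/c_e-\mu_{ej}(y_j)\bigr). \tag{4}$$

Let $\mathcal B\subset\mathcal F$ consist of the positive probability tables in which every $b_e$ has marginals $b_i,b_j$. Let $\mathcal T$ be the linear space parallel to $\mathcal B$, and $P$ the orthogonal projection onto it. Define

$$\eta(b)_i:=\log b_i,\qquad \eta(b)_e:=c_e\log\frac{b_e}{b_ib_j},\qquad I(b):=\langle\eta(b),b\rangle .$$

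For $b\in\mathcal B$ and $v\in\mathcal T$, the derivative $\eta'$ satisfies $\langle\eta'(b)v,b\rangle=0$. Hence $I$ has gradient $P\eta(b)$ on $\mathcal B$, and Hessian $H(b):=P\eta'(b)|_{\mathcal T}$. The following facts are known [4,6,8].

**Lemma 1 (Fixed Points).** *Through (3), fixed points of $\mathcal U$ correspond bijectively to the $b\in\mathcal B$ with*

$$P\eta(b)=P\theta . \tag{5}$$

*At a fixed point, $\mathrm{id}-\mathcal U'$ is invertible if and only if $H(b)$ is. The messages are bounded in terms of the $\theta_e/c_e$ alone. In particular, for bounded $\theta$ the solutions of (5) lie in a compact subset of $\mathcal B$.*

*Proof.* Put $(\Gamma\mu)_i:=\sum_{e\ni i}c_e\mu_{ei}$ and $(\Gamma\mu)_e:=-c_e(\mu_{ei}+\mu_{ej})$. Modulo constant tables, $\Gamma$ is a bijection onto $\mathcal T^\perp$, and (3) reads $\eta(b)=\theta+\Gamma\mu$. The marginal of $b_e$ at $i$ is proportional to $b_i\exp(\mathcal U(\mu)_{ei}-\mu_{ei})$. So $\mu$ is fixed exactly when $b\in\mathcal B$. Differentiating these relations identifies $\ker(\mathrm{id}-\mathcal U')$ with $\{v\in\mathcal T:\eta'(b)v\in\mathcal T^\perp\}=\ker H(b)$. Finally, (4) bounds the oscillation of $\mu_{ei}$ by that of $\theta_e/c_e$. □

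We also call a solution $b$ of (5) a fixed point for $\theta$. It is *regular* if $H(b)$ is invertible.

Fix a model $\theta^0$ and a regular fixed point $b^0$. It continues analytically to fixed points $b(\theta)$ near $\theta^0$. The BP estimate of the partition function is

$$Z(\theta):=\exp\bigl(\langle\theta,b(\theta)\rangle-I(b(\theta))\bigr),\qquad\text{and}\qquad\nabla\log Z(\theta)=b(\theta). \tag{6}$$

The generalized algorithm solves $\mathcal U(\mu)=\mu$ at $\theta^0+\sum_ks_kf_k$, in power series in $s_1,\ldots,s_K$. Each new coefficient solves a linear system with matrix $\mathrm{id}-\mathcal U'$, so regularity makes all orders well defined. After normalization, the estimate of (1) is

$$L[F_1^{n_1}\cdots F_K^{n_K}]:=\frac{\partial_{s_1}^{n_1}\cdots\partial_{s_K}^{n_K}Z(\theta^0+\sum_ks_kf_k)\big|_{s=0}}{Z(\theta^0)} . \tag{7}$$

Reading $F$ as the linear form $z\mapsto\langle f,z\rangle$ makes $L$ a linear functional on polynomials on $\mathcal F$. On a forest with $c\equiv1$, $Z$ is the true partition function and $L$ is the true expectation.

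**Theorem 1 (Non-negativity Forces Exactness).** *For every $\theta^0$ and every regular fixed point, the following are equivalent.*

(a) *$L[p^2]\ge0$ for every real polynomial $p$.*

(b) *$L$ is the moment functional of a probability measure on $\mathcal F$.*

(c) *$Z$ extends to an entire function.*

(d) *$G$ is a forest and $c\equiv1$.*

The main work is (b)⇒(c). A fixed point can disappear as $\theta$ varies, and a distribution with exponential tails might reproduce the resulting singularity of $Z$. The next subsection excludes this.

### 2.2 Distributions Whose Means Are Fixed Points

In this subsection, label sets of size one are allowed. Call a non-zero positive measure $\nu$ on $\mathcal F$ *compatible* if, for $\theta$ in some non-empty open set,

$$Z_\nu(\theta):=\int e^{\langle\theta,z\rangle}d\nu(z)$$

is finite and $\nabla\log Z_\nu(\theta)$ is a fixed point for $\theta$.

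Fix such a $\nu$. Let $\Omega$ be the interior of the convex set where $Z_\nu$ is finite. We will prove $\Omega=\mathcal F$. For $\theta\in\Omega$, let $\nu_\theta$ be the probability measure proportional to $e^{\langle\theta,z\rangle}\nu$, with mean $b(\theta)$ and covariance $\chi(\theta)$.

We use Landau's theorem: the Laplace transform of a positive measure on $\mathbb R$ is singular at each finite end of its interval of convergence [9, Ch.II, Th.5b]. With convexity, it gives:

**(L)** If $Z_\nu$ continues analytically along a closed segment starting in $\Omega$, then the segment lies in $\Omega$.

**Lemma 2 (Interior).** *$\Omega$ is invariant under translation by $\mathcal T^\perp$. For every $\theta\in\Omega$, $b(\theta)$ is a regular fixed point, and*

$$H(b(\theta))\,\chi(\theta)=\mathrm{id}\quad\text{on }\mathcal T. \tag{8}$$

*Proof.* For $\gamma\in\mathcal T^\perp$, the function $\langle\gamma,b(\theta)\rangle$ is constant on an open set, so $\langle\gamma,z\rangle$ has variance zero. Thus $\nu$ is carried by the affine hull of $\mathcal B$, which gives the invariance.

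Take a ball on which (5) holds, and the component of $\{\theta\in\Omega:b(\theta)\in\mathcal B\}$ containing it. By analyticity, (5) holds on this component. By the compactness in Lemma 1, the component is closed in $\Omega$, so it equals $\Omega$. Differentiating (5) gives (8). □

Consequently $\log Z_\nu$ is Lipschitz on $\Omega$. On bounded subsets of $\Omega$, $H(b(\theta))$ is bounded, so the eigenvalues of $\chi$ on $\mathcal T$ are bounded away from zero.

**Lemma 3 (Continuity).** *$b(\theta)$ extends continuously to $\overline\Omega$.*

*Proof.* Assume $\Omega\ne\mathcal F$, and let $d=d(\theta)$ be the distance to $\partial\Omega$. We claim that on each bounded subset of $\Omega$ there are $C,\kappa>0$ with

$$\|\chi(\theta)\|\le C\,d^{\,\kappa-1}. \tag{9}$$

Otherwise there is a bounded sequence of points $\theta$ with $d\to0$ and $\|\chi(\theta)\|\ge d^{-1+o(1)}$. Asymptotic notation below refers to this sequence. Put $r:=d/\log^2(1/d)$.

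*Step 1: the covariance changes little within distance $r$.* Evaluating $Z_\nu$ at distance $d/2$ from $\theta$ along each coordinate axis gives $\int e^{\epsilon d|z|}d\nu_\theta=O(1)$ for a constant $\epsilon>0$. Hence, uniformly for $|u|\le r$,

$$\int_{|z|>1/r}(1+|z|)^2\,d\nu_{\theta+u}=o(1).$$

On $|z|\le1/r$, the density $d\nu_{\theta+u}/d\nu_\theta$ eventually lies in $[1/3,3]$. A variance is the least mean squared deviation from a constant, and all means here are bounded. So in any unit direction, each of the two variances is at most three times the other plus $o(1)$. The variances on $\mathcal T$ are bounded away from zero, so eventually

$$\tfrac14\chi(\theta)\preceq\chi(\theta+u)\preceq4\chi(\theta)\qquad(|u|\le r). \tag{10}$$

*Step 2: the beliefs nearly fill a segment.* Moving $\theta$ by $r$ along a top eigenvector moves $b$ by at least $r\|\chi(\theta)\|/4$. Since $b$ is bounded, $\|\chi(\theta)\|=r^{-1+o(1)}$.

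Pass to a subsequence along which the $j$-th eigenvalue of $\chi(\theta)$ on $\mathcal T$ is $r^{-a_j+o(1)}$. Let $\mathcal S\neq0$ be the span of the eigenvectors with $a_j=1$. Choose $0<\beta\le1/4$ such that all other $a_j$ are at most $1-4\beta$.

Let $u$ range over the ball of radius $r$ in $\mathcal S$. By (10), $\log Z_\nu(\theta+u)$ is strongly convex in $u$, with modulus $r^{-1+o(1)}$. So the $\mathcal S$-components of $b(\theta+u)-b(\theta)$ cover a centered ball of radius $\rho=r^{o(1)}$. For a unit vector $f\perp\mathcal S$, Cauchy–Schwarz and (10) give

$$|\langle f,\chi(\theta+su)u\rangle|\le r^{2\beta-o(1)}\qquad(0\le s\le1).$$

The components orthogonal to $\mathcal S$ therefore have size at most $r^{2\beta-o(1)}$.

Write $b=b(\theta)$ and choose a unit vector $v\in\mathcal S$. For $|s|\le\rho$, the point $b+sv$ is within $r^{2\beta-o(1)}$ of some $b(\theta+u)$. By (5), and since $\eta$ is Lipschitz near compact subsets of $\mathcal B$, eventually

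$$\varphi(s):=P\eta(b+sv)-P\eta(b)\quad\text{satisfies}\quad|\varphi(s)|\le r^\beta\qquad(|s|\le\rho).$$

*Step 3: the limit is a chord of fixed points.* Each derivative of $\varphi$ is uniformly bounded near $0$. For fixed $n\ge1$, take the $n$-th finite difference with step $\sigma=r^{\beta/(2n)}=o(\rho)$. This gives

$$|\varphi^{(n)}(0)|\le2^nr^{\beta/2}+O(\sigma)\to0 .$$

Pass to limits $b\to b^*\in\mathcal B$ and $v\to v^*$. By analyticity, $P\eta$ is constant on the whole chord of $\mathcal B$ through $b^*$ in direction $v^*$. All points of this chord are fixed points for the same model, contradicting the compactness in Lemma 1. This proves (9), and we may take $\kappa<1$.

We finish with the classical Hardy–Littlewood argument. Fix $o\in\Omega$ and put $\theta_s=(1-s)\theta+so$. Then $d(\theta_s)\ge s\,d(o)$, so integrating (9) gives $|b(\theta_s)-b(\theta)|=O(s^\kappa)$ uniformly on bounded sets. For $s>0$, the map $\theta\mapsto b(\theta_s)$ is continuous on $\overline\Omega$. Letting $s\to0$ gives the extension. □

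Let $\mathcal N\subset\mathcal F$ be the space of features whose edge tables are zero.

**Lemma 4 (Normals).** *No non-zero outer normal of $\overline\Omega$ is orthogonal to $\mathcal N$.*

*Proof.* Let $\theta^*\in\partial\Omega$. By Lemmas 1 and 3, $b^*=b(\theta^*)$ lies in $\mathcal B$ and is a fixed point. If $H(b^*)$ were invertible, then $b$, and hence $Z_\nu$, would continue analytically across $\theta^*$, contrary to (L). So (8) gives $\operatorname{tr}\chi(\theta)\to\infty$ as $\theta\to\theta^*$.

Suppose first that $\theta^*$ has a unique unit outer normal $v$. It lies in $\mathcal T$ by Lemma 2. For every unit vector $w\ne v$, some $\theta_w\in\Omega$ satisfies $\langle\theta_w-\theta^*,w\rangle>0$. Thus, for some $\epsilon>0$,

$$e^{\langle\theta,z\rangle}\le e^{\langle\theta_w,z\rangle-\epsilon|z|}$$

for all $z$ in a cone around $w$ and all $\theta$ near $\theta^*$. By compactness, the second moments of $\nu_\theta$ outside any open cone around $v$ stay bounded. The means are bounded too, so $\chi/\operatorname{tr}\chi\to vv^{\mathsf T}$. Now (8) gives $H(b^*)v=0$.

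In general, every outer normal at $\theta^*$ lies in the closed convex cone generated by limits of unique normals at nearby boundary points ([10, Th.25.6], applied to the gauge of $\Omega$ about an interior point). By Lemma 3, all these limits lie in the same subspace $\ker H(b^*)$. Hence every outer normal $v$ does.

If also $v\perp\mathcal N$, its node tables vanish. Then

$$0=\langle v,H(b^*)v\rangle=\sum_ec_e\sum_{y_i,y_j}\frac{v_e(y_i,y_j)^2}{b_e^*(y_i,y_j)},$$

so $v=0$. □

**Lemma 5 (Convergence).** *Every compatible measure has $\Omega=\mathcal F$.*

*Proof.* It suffices to show $\Omega\cap\mathcal N\ne\emptyset$. Indeed, on $\mathcal N$ all fixed messages are constant. So on $\Omega\cap\mathcal N$, $Z_\nu$ is a constant multiple of $\prod_i\sum_{y_i}e^{\theta_i(y_i)}$. By (L), $\mathcal N\subset\Omega$. Every outer normal is then orthogonal to $\mathcal N$, and Lemma 4 shows that $\Omega$ has no boundary.

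We use induction on $\sum_i|\mathcal Y_i|$.

*Case 1: $\Omega$ contains no ray with direction in $\mathcal N\setminus\mathcal T^\perp$.* This includes the base case, where all label sets are singletons. A linear image of a closed convex set is closed if the set is invariant under every recession direction in the kernel, and its negative [10, Th.9.1]. So $\overline\Omega+\mathcal N$ is closed. A boundary point of this set would give an outer normal of $\overline\Omega$ orthogonal to $\mathcal N$, which Lemma 4 forbids. Thus the convex set $\Omega+\mathcal N$ is dense and equals $\mathcal F$. In particular, $\Omega$ meets $\mathcal N$.

*Case 2: $\Omega$ contains a ray with direction $f\in\mathcal N\setminus\mathcal T^\perp$.* Then $\theta+sf\in\Omega$ for all $\theta\in\Omega$ and $s\ge0$. Subtract constants so that $\max f_i=0$ for each $i$. The *reduced model* keeps only the labels with $f_i=0$. At least one label is deleted.

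Fix $\theta\in\Omega$. By Lemma 1 the messages at $\theta+sf$ stay bounded, so the beliefs of deleted labels decay exponentially in $s$. Thus $\frac{d}{ds}\log Z_\nu(\theta+sf)=\langle f,b(\theta+sf)\rangle$ is non-positive and integrable, and $Z_\nu(\theta+sf)$ has a finite positive limit. It follows that $\langle f,z\rangle\le0$ almost everywhere, and that the restriction $\nu'$ of $\nu$ to $\{\langle f,z\rangle=0\}$ is non-zero. By dominated convergence,

$$b(\theta+sf)\to\nabla\log Z_{\nu'}(\theta).$$

Coordinates involving a deleted label have limit zero for all $\theta\in\Omega$, so they vanish $\nu'$-almost everywhere. Passing to the limit in (3) and (4) shows that $\nu'$ is compatible for the reduced model. By induction and Lemma 2, $\nabla\log Z_{\nu'}(\theta)$ is a regular fixed point of that model for every $\theta$, and depends analytically on $\theta$.

We now lift these fixed points. Regard the node factors $\xi_i=e^{sf_i}$ as parameters of $\mathcal U$. The update is analytic in $\xi$ near the limit $\xi^\infty$, the indicator of the retained labels. At $\xi^\infty$ it reads messages only at retained labels. So each fixed point of the reduced model extends uniquely to a fixed point $\mu^\infty(\theta)$ of this update, and the two Jacobians have the same non-zero eigenvalues. In particular, $\mathrm{id}-\mathcal U'$ is invertible. For $\theta\in\Omega$, uniqueness also shows that the messages at $\theta+sf$ converge to $\mu^\infty(\theta)$.

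Fix $\theta^1\in\Omega$ and apply the implicit function theorem along the compact segment from $\theta^1$ to $0$. For large $s$, it gives an analytic curve of regular fixed points of the full model, over the segment from $\theta^1+sf$ to $sf$. The curve starts at $b(\theta^1+sf)$, so it agrees with $b(\cdot)$ near its start. Integrating it continues $\log Z_\nu$ along the segment. By (L), $sf\in\Omega\cap\mathcal N$. □

### 2.3 Singularities Caused by Cycles

Choose positive node beliefs $b_i$, and functions $g_i$ with mean $0$ and variance $1$ under $b_i$. Consider the edge beliefs

$$b_e=b_ib_j(1+t_eg_ig_j). \tag{11}$$

Suppose that numbers $h_i,x_{ei},X_i$ satisfy

$$X_i=h_i+\sum_{e\ni i}c_ex_{ei},\qquad x_{ei}=t_e(X_j-x_{ej})\quad(e=ij). \tag{12}$$

This is the linearized update behind the zeta function formula of Watanabe and Fukumizu [8]. Put

$$v_i:=X_ib_ig_i,\qquad v_e:=b_e\bigl((X_i-x_{ei})g_i+(X_j-x_{ej})g_j\bigr).$$

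Under (11), the conditional mean of $g_j$ given $y_i$ is $t_eg_i$. So $v\in\mathcal T$, and direct differentiation gives

$$\eta'(b)v=(h_ig_i)_{i\in V}+\Gamma\bigl((x_{ei}g_i)_{e,i}\bigr). \tag{13}$$

These identities also hold for complex $t_e$, provided no entry of $b$ vanishes.

*Proof (of Th.1).* (a)⇒(b). Nussbaum's theorem [11] states that a linear functional on real polynomials is represented by a positive measure if it is non-negative on squares and $\sum_nL[z_k^{2n}]^{-1/(2n)}=\infty$ for every coordinate $z_k$. The latter condition follows from Cauchy's estimate $|L[z_k^n]|\le C^nn!$.

(b)⇒(c). By the same estimate, the measure has a finite Laplace transform near $0$, equal to $Z(\theta^0+\cdot)/Z(\theta^0)$. Multiplying the measure by $Z(\theta^0)e^{-\langle\theta^0,z\rangle}$ gives a compatible $\nu$ with $Z_\nu=Z$ near $\theta^0$. By Lemma 5, $Z_\nu$ is entire.

(c)⇒(d). By (6) and the identity theorem,

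$$Z(\theta+\gamma)=e^{\langle\gamma,b^0\rangle}Z(\theta)\qquad(\gamma\in\mathcal T^\perp\otimes\mathbb C). \tag{14}$$

Hence, for $b\in\mathcal B$ near $b^0$, (5) and (6) give $Z(\eta(b))=1$ and $\nabla Z(\eta(b))=b$. The complex points of the affine hull of $\mathcal B$ with no zero entry form a connected set. Both identities continue along paths in this set. Differentiating the second gives

$$\nabla^2Z(\eta(b))\,\eta'(b)v=v\qquad(v\in\mathcal T\otimes\mathbb C).$$

Suppose $\gamma:=\eta'(b)v$ lies in $\mathcal T^\perp\otimes\mathbb C$. By (14), the left-hand side is $\langle\gamma,b\rangle b=0$, so $v=0$. By (13), every solution of (12) with $h=0$ must therefore have $X=0$, as long as (11) has no zero entry.

We construct a violation whenever (d) fails. All unspecified $t_e$ and $x_{ei}$ are zero.

If some edge $e=ij$ has $c_e\ne1$, take $t_e=1/(c_e-1)$ and $x_{ei}=x_{ej}=1$. Then (12) holds with $X_i=X_j=c_e$. For any $a>0$, we can choose $b_i$ so that $g_i$ takes the two values $a$ and $-1/a$. For all but finitely many $a$, no entry of (11) vanishes.

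If $c\equiv1$ and $G$ has a cycle with edges $e_k=\{k-1,k\}$ ($k\in\mathbb Z/\ell$), let $\omega$ be a primitive $\ell$-th root of unity. Take $t_{e_k}=\omega$ and $x_{e_k,k}=\omega^k$. Then (12) holds with $X_k=\omega^k$. Since $\ell\ge3$, $\omega$ is not real, so no entry of (11) vanishes.

(d)⇒(a). Here $L$ is the true expectation. □

## 3 Application to Existing Methods

Th.1 does not specify the order of the negative square or the number of features it uses. This section gives such information for methods studied in earlier work.

### 3.1 Linear Response

Welling and Teh [5] computed the second-order case of (7), whose covariance is $H(b^0)^{-1}$. At a local minimum of the free energy, squares of affine polynomials therefore have non-negative values, and order four is the first that can fail.

Linear response is known to violate $A^2=A$ for an indicator feature $A$, and corrections have been proposed [12]. We show that a violation of either sign can produce a negative square.

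**Theorem 2 (Failure at Order Four).** *Let $c\equiv1$, and let $G$ be connected and contain a cycle. In each of the following cases, some quadratic polynomial $p$ has $L[p^2]<0$.*

(i) *$G$ has a leaf, $\theta^0$ is outside a null set, and $b^0$ is any regular fixed point.*

(ii) *The labels are $\pm1$, $\log\Phi=\sum_eJ_ey_iy_j$ with $J$ outside a null set, and $b^0$ is the fixed point with constant messages.*

*In both cases, no exception is needed among binary models with strictly ferromagnetic couplings for which $\mathcal U'$ has spectral radius less than one.*

*Proof.* For beliefs (11), equations (12) and (13) show that the estimated variance of $g_i$ is

$$\Lambda_i(t)=1+\sum_{w}\prod_{e\in w}t_e . \tag{15}$$

Here $w$ ranges over non-empty non-backtracking walks from $i$ to $i$, and edges are counted with multiplicity. The series converges for small $t$ and defines a rational function. Such walks exist at every node. All binary beliefs have the form (11), and under the last hypothesis of the theorem the series converges with every $t_e>0$.

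(i) Let $l$ be a leaf with neighbor $i$. Let $A$ be the indicator of $y_i=a$ for a fixed label $a$, and put $\delta:=L[A^2]-L[A]$. Take the indicator of a fixed label of $l$, and standardize it conditionally on $y_i$ under $b^0$. Call the result $q(y_i,y_l)$. Given $y_i=a$ it takes two values, so there $q^2=1+\zeta q$ for a constant $\zeta$. Define edge features $U,U'$ by the tables $Aq$ and $(1-A)q$. We claim that

$$L[(UU')^2]=-\delta,\qquad L[(U^2-\zeta U-A)^2]=2\delta . \tag{16}$$

The terms of $I$ involving $l$ sum to $\sum b_{il}\log(b_{il}/b_i)$, so stationarity sums out the leaf exactly. Adding $\sigma A+\tau U+\tau'U'$ to $\theta^0$ thus has the same effect on $Z$ as adding the node feature

$$\log E\bigl[e^{\sigma A+\tau U+\tau'U'}\mid y_i\bigr]=A\,(\sigma+k(\tau))+(1-A)\,\tau'^2/2+O(\tau'^3),$$

where $k$ is the cumulant generating function of $q$ given $y_i=a$. Differentiating twice in each of $\tau$ and $\tau'$ gives $L[U^2U'^2]=L[A(1-A)]$, the first identity.

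It also gives $L[A^jU^m]=L[A^j\pi_m(A)]$, where $\pi_m(n):=\partial_\tau^me^{nk(\tau)}|_{\tau=0}$ is a polynomial in $n$. For a positive integer $n$, this is the $m$-th moment of a sum $Q=q_1+\cdots+q_n$ of independent copies of $q$ given $y_i=a$. The variable $Q^2-\zeta Q-n=\sum_{j\ne j'}q_jq_{j'}$ has second moment $2n(n-1)$. This polynomial identity in $n$ yields the second identity of (16).

So it suffices that $\delta\ne0$. Now $\delta$ is a rational function of $b^0$. For beliefs (11) with $g_i$ the standardized indicator $A$, it equals $b_i(a)(1-b_i(a))(\Lambda_i-1)$. This is positive when all $t_e>0$ and (15) converges. Hence the zero set of $\delta$ is null in $\mathcal B$. By (5), the corresponding models form a null set too.

(ii) Here $t_e=\tanh J_e$, and $Z=2^{|V|}\prod_e\cosh J_e$ as long as no field is added. The fixed point is regular for almost every $J$, because it is regular at $J=0$. Take an edge $e=ij$ on a cycle, and the features $W=y_iy_j$ and $Y=y_i$. The second derivative of $Z$ in direction $Y$ is $Z\Lambda_i$. Applying $\partial_{J_e}^2-1$ gives

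$$L[(W^2-1)^2]=0,\qquad L[(W^2-1)Y^2]=(1-t_e^2)^2\,\partial_{t_e}^2\Lambda_i .$$

The series (15) has non-negative coefficients and includes the walk twice around the cycle. So the last expression is a non-zero rational function, and it is positive in the convergent ferromagnetic case. Wherever it is non-zero, $L[(W^2-1-\epsilon Y^2)^2]<0$ for small $\epsilon$ of the appropriate sign. □

For example, take a triangle with one leaf attached, no field, and $\tanh J_e=1/2$ on every edge. Then $\Lambda_i=9/7$ and $\delta=1/14$. The product $UU'$ is zero at every labeling, yet the algorithm reports $-1/14$ as the expectation of its square.

### 3.2 Taylor Expansions and Tree-Reweighted Propagation

Azuma and Matsumoto [1, Sect.4] approximate the expected F-measure by expanding a reciprocal in moments of increasing order. This works on chains because true moments grow at most exponentially. Wainwright et al. [7] choose the $c_e$ so that $I$ is a convex combination of negative tree entropies, which makes $H$ positive definite throughout $\mathcal B$. The next theorem concerns both techniques.

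**Theorem 3 (A Single Feature).** *Suppose that (d) of Th.1 fails. Then almost every $f\in\mathcal F$ satisfies*

$$\limsup_{n\to\infty}\bigl|L[F^n]/n!\bigr|^{1/n}>0 . \tag{17}$$

*If $H$ is positive definite throughout $\mathcal B$, then each such $f$ has a univariate polynomial $p$ with $L[p(F)^2]<0$.*

*Proof.* The function $p_n(f):=L[F^n]/n!$ is a homogeneous polynomial of degree $n$. Suppose that $|p_n|^{1/n}\to0$ on a set of positive measure. By Egorov's theorem, convergence is uniform on a bounded subset $D$ of positive measure. The multivariate Remez inequality [13] bounds a polynomial of degree $n$ on a ball containing $D$ by $C^n$ times its supremum on $D$, with $C$ independent of $n$. By polarization, passing to a complex ball costs only another exponential factor. So $\sum_np_n$ is entire, contrary to Th.1.

Now let $H$ be positive definite everywhere. The update has bounded range, so Brouwer's theorem gives a fixed point for each $\theta$. It is unique by strict convexity, and regular. Thus $Z$ is real analytic on all of $\mathcal F$. If $L[p(F)^2]\ge0$ for all $p$, Hamburger's theorem gives a measure on $\mathbb R$ with moments $L[F^n]$. Near $0$, its Laplace transform is $Z(\theta^0+sf)/Z(\theta^0)$. By Landau's theorem this transform is entire, contradicting (17). □

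In particular, for such a feature the geometric expansion $\sum_mL[(F-x_0)^m]/a^m$ diverges for every center $x_0$ and every $a\ne0$. Convergence would make $\sum_nL[F^n]s^n/n!$ entire.

## 4 Further Possibilities

The order of the first failure has no universal bound. On a cycle of length $\ell$ with binary labels and $c\equiv1$, the true partition function is the sum $\lambda_1+\lambda_2$ of the eigenvalues of the transfer matrix. The messages are Perron vectors [14], and $Z=\lambda_1$. The product $\lambda_1\lambda_2$ is a product of $\ell$ determinants, each vanishing at $\theta=0$. So at $\theta^0=0$, all moments of order less than $\ell$ are exact. We do not know a bound on the first failing order in terms of the graph and the label sets.

We also do not know whether one feature always suffices when the free energy is not convex. Restricted families of features can pass every test. In the model of Th.2(ii), the features $y_iy_j$ receive the joint moments of independent signs, although their true product around any cycle is $1$.

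Finally, our results concern the updates (4). It is natural to ask the same question for the region-based approximations of [4].

## 5 Conclusion

We studied the generalized forward-backward recursion on arbitrary graphs, through ordinary and fractional belief propagation. Its outputs are the moments of a probability distribution exactly when it is the exact algorithm on a forest. Otherwise some square has a negative value, and for two broad classes of models this already happens at order four.

## References

1. Azuma, A., Matsumoto, Y.: A generalization of forward-backward algorithm. In: ECML PKDD 2009, Part I. LNAI, vol. 5781, pp. 99–114 (2009)
2. Heim, A., Sidorenko, V., Sorger, U.: Trellis computations. arXiv:0711.2873 (2007)
3. Azuma, A., Shimbo, M., Matsumoto, Y.: An algebraic formalization of forward and forward-backward algorithms. arXiv:1702.06941 (2017)
4. Yedidia, J.S., Freeman, W.T., Weiss, Y.: Constructing free-energy approximations and generalized belief propagation algorithms. IEEE Trans. Inf. Theory 51(7), 2282–2312 (2005)
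5. Welling, M., Teh, Y.W.: Linear response algorithms for approximate inference in graphical models. Neural Comput. 16(1), 197–221 (2004)
6. Wiegerinck, W., Heskes, T.: Fractional belief propagation. In: NIPS, vol. 15 (2002)
7. Wainwright, M.J., Jaakkola, T.S., Willsky, A.S.: A new class of upper bounds on the log partition function. IEEE Trans. Inf. Theory 51(7), 2313–2335 (2005)
8. Watanabe, Y., Fukumizu, K.: Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605 (2011)
9. Widder, D.V.: The Laplace Transform. Princeton University Press (1941)
10. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
11. Nussbaum, A.E.: Quasi-analytic vectors. Ark. Mat. 6, 179–191 (1965)
12. Yasuda, M., Tanaka, K.: Susceptibility propagation by using diagonal consistency. Phys. Rev. E 87, 012134 (2013)
13. Brudnyi, Yu.A., Ganzburg, M.I.: On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. 7, 345–356 (1973)
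14. Weiss, Y.: Correctness of local probability propagation in graphical models with loops. Neural Comput. 12(1), 1–41 (2000)
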